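\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\len}{\operatorname{len}}

\title{On the Limits of Log-Concave Data Augmentation\\ for Two-Variable Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a density on $\R^d$. We study all two-variable Gibbs samplers in which one variable has this marginal density and a log-concave conditional distribution, the other variable being arbitrary. If the density has convex level sets, no such sampler has a spectral gap exceeding $97d^3$ times that of the simple slice sampler. If the level sets are also centrally symmetric, the factor is $97d^2$, and the order $d^2$ cannot be improved. For densities with convex level sets we deduce an explicit necessary and sufficient condition for some sampler in the class to be geometrically ergodic. When $d=1$ the comparison holds for every density. When $d\ge2$ a Besicovitch-type construction shows that it can fail completely without convexity, even for normal conditionals. We also find the best lower bound on the convergence rate of a sampler with a normal conditional whose target lacks a given moment, and we treat discrete targets with sparse conditionals.
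\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\pi$ be a probability density on $\R^d$. An \emph{augmentation} of $\pi$ is a random pair $(X,Y)$ in which $X$ has density $\pi$ and the latent variable $Y$ takes values in a standard Borel space. Write $\nu_y$ for the conditional distribution of $X$ given $Y=y$. Each augmentation yields two versions of the two-variable Gibbs sampler. The deterministic scan Gibbs sampler (DGS) moves from $(X_n,Y_n)$ as follows.

\medskip\hrule\medskip
\noindent One iteration of DGS:
\begin{enumerate}
\item Generate $X_{n+1}$ from $\nu_{Y_n}$.
\item Generate $Y_{n+1}$ from the distribution of $Y$ given $X=X_{n+1}$.
\end{enumerate}
\hrule\medskip

\noindent The random scan Gibbs sampler (RGS) refreshes only one variable per iteration, choosing $X$ with a fixed probability $p\in(0,1)$.

Geometric ergodicity of these chains is the usual route to central limit theorems and Monte Carlo standard errors. \citet{TJH} gave a test function criterion under which both scans are subgeometric. They applied it to a family of distributions on $\N\times\N$ with two-point conditionals, where it shows that heavy tails rule out geometric ergodicity. The role of the scan is now well understood. \citet{QJ} showed that the $L^2$ rates of both scans are explicit functions of one number, the spectral gap $\gamma$ of the augmentation. \citet{CLM}, \citet{MH} and \citet{KJQ} transfer spectral gaps between scans in more general settings.

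These results take the joint distribution as given. In data augmentation only $\pi$ is given, and the natural response to a slow sampler is to try another latent variable. We ask how far the approach of \citet{TJH} extends in this direction. When does $\pi$ alone force slow convergence, whatever the latent variable?

Some restriction is needed, since a constant $Y$ gives independent draws from $\pi$. We call an augmentation \emph{log-concave} if every $\nu_y$ is log-concave. This covers normal conditionals, their truncations to convex sets and, after taking logarithms, gamma and inverse gamma conditionals. Nothing is assumed about the dimension of $Y$ or about its conditional distribution.

Our benchmark is the simple slice sampler, whose latent variable is uniform on $(0,\pi(X))$. Let $\gamma_S$ be its spectral gap. Our main result, Proposition~\ref{prop:main}, is that every log-concave augmentation satisfies
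\begin{equation}
\label{eq:headline}
\gamma\le 97\,d^2\,\gamma_S
\end{equation}
if $d=1$, or if the level sets $\{\pi>t\}$ are convex and centrally symmetric. For general convex level sets the bound holds with $d^3$ in place of $d^2$. So for these targets, if the slice sampler is subgeometric, then so is every log-concave augmentation under either scan.

Two constructions show how far \eqref{eq:headline} can be improved. For each $d\ge2$ there is a target whose level sets are balls and which has a log-concave augmentation with $\gamma\ge d^2\gamma_S/4$. There is also a target without convex level sets for which $\gamma_S=0$, although a sampler with normal $\nu_y$ is uniformly ergodic. We do not know the best power of $d$ for convex level sets without symmetry. All comparisons are per iteration and ignore the cost of sampling from a slice.

The closest earlier results are of two kinds. First, slice samplers are known to dominate certain Metropolis chains and hybrid slice samplers \citep{MT,RU,PRSW}. Those chains can be written as moves within a slice, and a general Gibbs sampler cannot. Convergence of the slice sampler itself is studied by \citet{RR99}, \citet{NRS} and \citet{Schar}. Second, heavy tails are known to obstruct geometric convergence of chains of random walk type \citep{JT}, of Gibbs samplers for particular parametrizations of hierarchical models \citep{PR}, and of the Gaussian proximal sampler \citep{HMBE}. In our setting the location, scale and shape of $\nu_y$ may depend on $y$ in any way, and polynomial tails are compatible with geometric ergodicity. We know of no earlier comparison that covers all log-concave augmentations. Our main tool is the dilation inequality of \citet{NSV}.

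Section~\ref{sec:background} contains background. We prove the comparison in Section~\ref{sec:main} and give the two constructions in Section~\ref{sec:examples}. Section~\ref{sec:normal} obtains a bound with the optimal constant for normal conditionals. In Section~\ref{sec:discrete} we return to discrete targets and determine what is gained by allowing conditionals on more than two points.

\section{Background and Notation}
\label{sec:background}

We write $|A|$ for the Lebesgue measure of a set $A$, except in Section~\ref{sec:discrete}, where it is counting measure. A Markov chain with kernel $P$ and invariant distribution $w$ is \emph{ergodic} if $\|P^n(z,\cdot)-w\|_{TV}\to0$ for $w$-almost every $z$. It is \emph{geometrically ergodic} if this distance is at most $C(z)\lambda^n$, with $\lambda<1$ and $C$ finite almost everywhere. Otherwise it is \emph{subgeometric}. We write $\|P\|$ for the norm of $P$ on the mean zero functions in $L^2(w)$.

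\subsection{Two-variable Gibbs samplers}

The spectral gap of an augmentation is
\begin{equation}
\label{eq:gap}
\gamma=\inf\bigl\{E[\Var(f(X)\mid Y)]:\ \Var f(X)=1\bigr\}.
\end{equation}
The $X$-coordinates of the DGS form a reversible chain. Its operator $P_X$ is positive and has norm $1-\gamma$. This is the squared maximal correlation of $X$ and $Y$, so the two variables may be interchanged in \eqref{eq:gap} \citep{LWK}. Throughout, $X'$ denotes a second draw from $\nu_Y$, conditionally independent of $X$ given $Y$. Then
\begin{equation}
\label{eq:pair}
E[\Var(f(X)\mid Y)]=\tfrac12E\bigl[(f(X)-f(X'))^2\bigr].
\end{equation}

The $L^2$ convergence rates of the DGS and RGS are $1-\gamma$ and $\frac12\{1+\sqrt{1-4p(1-p)\gamma}\}$ \citep{QJ}. If $\gamma=0$, both are subgeometric \citep[Proposition~2]{TJH}. If $\gamma>0$ and the DGS is ergodic, both are geometrically ergodic \citep{RR97,QJ}. These facts do not require $(X,Y)$ to have a joint density.

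\subsection{The slice sampler}

Let $L_t=\{x:\pi(x)>t\}$ and $V(t)=|L_t|$ for $t>0$. The slice sampler is the augmentation $(X,T)$ in which $T$ given $X$ is uniform on $(0,\pi(X))$. Given $T=t$, the variable $X$ is uniform on $L_t$. The $X$-chain has a positive transition density with respect to $\pi$, so the sampler is ergodic. The variable $T$ has density $V$ and distribution function
\[
G(t)=\int_0^tV(s)\,ds=\int\min\{\pi(x),t\}\,dx .
\]
Define
\begin{equation}
\label{eq:M}
M=M(\pi)=\sup_{t:\,V(t)>0}\frac{\min\{G(t),1-G(t)\}}{tV(t)} .
\end{equation}
This is the counterpart of the ratios of tail sums to single terms in \citet{TJH}.

The next lemma collects what we need about the slice sampler, and we claim no novelty for it. Part (a) is the classical isometry associated with the Hardy averaging operator \citep{BHS}, and part (b) is a standard one-dimensional Cheeger argument.

\begin{lemma}
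\label{lem:slice}
\begin{enumerate}
\item[(a)] Let $g$ be bounded and measurable on $(0,\infty)$ and put $\psi(h)=h^{-1}\int_0^hg(t)\,dt$. Then $E[g(T)\mid X]=\psi(\pi(X))$ and
\[
\mathcal{E}(g):=E[\Var(g(T)\mid X)]=\int_0^\infty t^2\psi'(t)^2V(t)\,dt .
\]
\item[(b)] We have $(1+2M)^{-2}\le\gamma_S\le2/M$.
\item[(c)] If $M<\infty$, there is a constant $C$ such that $\Pr(X\in A)\le C|A|^{1/(M+1)}$ for all Borel sets $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi$ is locally Lipschitz and $t\psi'=g-\psi$ almost everywhere. The function $h\mapsto\int_0^hg^2-h\psi(h)^2$ tends to zero at the origin and has derivative $(g-\psi)^2$. Hence
\[
\pi(x)\Var(g(T)\mid X=x)=\int_0^{\pi(x)}t^2\psi'(t)^2\,dt .
\]
Now integrate over $x$.

(b) For $g=I_{(0,t]}$, part (a) gives $\mathcal{E}(g)=\int_t^\infty t^2h^{-2}V(h)\,dh\le tV(t)$. Since $\Var g(T)=G(t)(1-G(t))$, the upper bound follows. For the lower bound assume $M<\infty$. Let $g$ be bounded, let $m$ be a median of $T$, and put $\chi=\psi-\psi(m)$. By Fubini's theorem and Cauchy--Schwarz,
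\[
E\chi(T)^2\le2\int_0^\infty|\chi\psi'|\min\{G,1-G\}\,dt\le2M\{E\chi(T)^2\}^{1/2}\mathcal{E}(g)^{1/2}.
\]
Since $g-\psi(m)=\chi+t\psi'$, we get $\Var g(T)\le(2M+1)^2\mathcal{E}(g)$. Bounded functions are dense in $L^2$, so this suffices.

(c) For $t>m$ we have $V(t)\ge(1-G(t))/(Mt)$. Thus $t^{1/M}(1-G(t))$ is nonincreasing on $(m,\infty)$, and hence bounded on $(0,\infty)$. Also $\Pr(X\in A)\le t|A|+1-G(t)$. When $0<|A|<\infty$, take $t=|A|^{-M/(M+1)}$.
\end{proof}

\section{Bounds for Every Log-Concave Augmentation}
\label{sec:main}

We begin with some convex geometry. A probability measure on $\R^d$ is \emph{log-concave} if it has a log-concave density with respect to Lebesgue measure on some affine subspace. Point masses are included, and the class is closed under linear maps. For a Borel set $A$ and $r\ge1$ define the dilation
\[
A^{[r]}=A\cup\{x:\ \len(I)<r\len(A\cap I)\text{ for some line segment }I\ni x\},
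\]
where $\len$ is one-dimensional Lebesgue measure. This set is universally measurable, and $A^{[1]}=A$. \citet{NSV} proved that every log-concave $\nu$ satisfies
\begin{equation}
\label{eq:NSV}
1-\nu(A^{[r]})\le\{1-\nu(A)\}^r .
\end{equation}
This form of the inequality is equation (4) of \citet{Fradelizi}, with his $t$ equal to $2r-1$, applied in the affine hull of the support. For point masses it is trivial.

We use \eqref{eq:NSV} to bound a quadratic function of $\nu$ by a linear one. The linear bound can then be averaged over the unknown latent variable.

\begin{lemma}
\label{lem:linear}
Let $A$ and $B$ be Borel sets, let $R\ge1$ and $0<\theta<1$, and put $R'=(1-\theta/R)^{-1}$. Then every log-concave $\nu$ satisfies
\[
\nu(A)\,\nu(B^c)\le\theta^{-1}\,\nu\bigl((A^{[R]}\cup B^{[R']})\setminus B\bigr).
\]
\end{lemma}

\begin{proof}
Let $C=A^{[R]}\cup B^{[R']}$. By \eqref{eq:NSV}, $\nu(C^c)$ is at most $\nu(A^c)^R$ and at most $\nu(B^c)^{R'}$. Take the geometric mean with weights $\theta/R$ and $1/R'$, which sum to one. This gives
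\[
\nu(C^c)\le\nu(A^c)^\theta\,\nu(B^c)\le\{1-\theta\nu(A)\}\,\nu(B^c).
\]
Since $B\subseteq C$, we have $\nu(C\setminus B)=\nu(B^c)-\nu(C^c)\ge\theta\nu(A)\nu(B^c)$.
\end{proof}

\begin{lemma}
\label{lem:volume}
Let $A\subset\R^d$ be a Borel set with $0<|A|<\infty$. Then
\begin{equation}
\label{eq:volume}
|A^{[r]}|\le\min\{r^D,(4r)^d\}\,|A|\qquad\text{for all }r\ge1
\end{equation}
holds with $D=2d$ if $d=1$, or if $A$ is convex and centrally symmetric. It holds with $D=d(d+1)$ if $A$ is convex.
\end{lemma}

\begin{proof}
Let $d=1$. An interval with $|I|<r|A\cap I|$ lies in an open interval with the same property. Any compact subset of the union of these intervals is covered by finitely many of them, say $I_j$, with no point covered more than twice. Then
\[
\sum_j|I_j\setminus A|\le(r-1)\sum_j|A\cap I_j|\le2(r-1)|A| .
\]
Hence $|A^{[r]}|\le(2r-1)|A|$, and $2r-1\le\min\{r^2,4r\}$.

Now let $A$ be convex. We may take it to be closed, with centroid at the origin. Suppose $x\in A^{[r]}\setminus A$, and let $I$ be a segment as in the definition. Choose $a,b\in A\cap I$ with $\|b-a\|\ge\len(I)/r$ and $b$ between $a$ and $x$. The point $c=a+(x-a)/r$ lies between $a$ and $b$, so $c\in A$. Since $x=rc-(r-1)a$,
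\[
A^{[r]}\subseteq rA-(r-1)A\subseteq r(A-A).
\]
The Rogers--Shephard inequality states that $|A-A|\le\binom{2d}{d}|A|$, which gives the factor $(4r)^d$. If $A=-A$, then $rA-(r-1)A=(2r-1)A\subseteq r^2A$. In general Minkowski's inclusion $-A\subseteq dA$ gives
\[
rA-(r-1)A\subseteq\{1+(d+1)(r-1)\}A\subseteq r^{d+1}A .
\]
Both classical facts can be found in \citet{Schneider}.
\end{proof}

\subsection{Two-variable Gibbs samplers}

For an augmentation of $\pi$ and $0<t\le s$, define
\[
Q(s,t)=\Pr(X\in L_s,\ X'\notin L_t)=E[\nu_Y(L_s)\,\nu_Y(L_t^c)] .
\]
Using the indicator of a single level set as a test function involves only $Q(t,t)$. With Lemma~\ref{lem:slice}(b), that would bound $\gamma$ by a multiple of $\sqrt{\gamma_S}$. To obtain a linear comparison we also use the decay of $Q(s,t)$ as the two levels separate.

\begin{lemma}
\label{lem:compare}
Suppose there are constants $K>0$ and $n\ge1$ such that
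\begin{equation}
\label{eq:flow}
Q(s,t)\le K\,t\,V(t)^{n/(n+1)}V(s)^{1/(n+1)}\qquad\text{for all }0<t\le s .
\end{equation}
Then $\gamma\le(4nK+1)\gamma_S$.
\end{lemma}

\begin{proof}
Since $L_s\subseteq L_t$, we also have $Q(s,t)\le Q(s,s)\le KsV(s)$. Take the geometric mean of \eqref{eq:flow} and this bound, with weights $(n+1)/(2n)$ and $(n-1)/(2n)$. The result is
\begin{equation}
\label{eq:symmetric}
Q(s,t)\le K\sqrt{sV(s)\,tV(t)}\,(t/s)^{1/(2n)} .
\end{equation}

Let $g$ be bounded with $\Var g(T)=1$. Define $\psi$ as in Lemma~\ref{lem:slice} and set $f=\psi\circ\pi$. By \eqref{eq:pair}, the exchangeability of $(X,X')$ and Fubini's theorem,
\begin{align*}
E[\Var(f(X)\mid Y)]
&=E\Bigl[\Bigl(\int_{\pi(X')}^{\pi(X)}\psi'(t)\,dt\Bigr)^2I\{\pi(X')<\pi(X)\}\Bigr]\\
&\le\int_0^\infty\!\!\int_0^\infty|\psi'(s)\psi'(t)|\,Q(s\vee t,s\wedge t)\,ds\,dt .
\end{align*}
Put $\zeta(u)=e^{u}|\psi'(e^u)|\sqrt{e^uV(e^u)}$. Lemma~\ref{lem:slice}(a) says that $\int_\R\zeta^2=\mathcal{E}(g)$. Substituting $s=e^u$ and $t=e^v$, and using \eqref{eq:symmetric} and $2\zeta(u)\zeta(v)\le\zeta(u)^2+\zeta(v)^2$, we obtain
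\[
E[\Var(f(X)\mid Y)]\le K\int_\R\!\int_\R\zeta(u)\zeta(v)e^{-|u-v|/(2n)}\,du\,dv\le4nK\,\mathcal{E}(g).
\]
On the other hand $f(X)=E[g(T)\mid X]$, so $\Var f(X)=1-\mathcal{E}(g)$. Therefore $\gamma\{1-\mathcal{E}(g)\}\le4nK\mathcal{E}(g)$. As $\gamma\le1$, this gives $\gamma\le(4nK+1)\mathcal{E}(g)$. The infimum of $\mathcal{E}(g)$ over such $g$ is $\gamma_S$.
\end{proof}

We can now prove the main result.

\begin{proposition}
\label{prop:main}
Let $\gamma$ be the spectral gap of any log-concave augmentation of a density $\pi$ on $\R^d$.
\begin{enumerate}
\item[(a)] If $d=1$, then $\gamma\le97\,\gamma_S$.
\item[(b)] If every $L_t$ is convex and centrally symmetric, then $\gamma\le97\,d^2\gamma_S$.
\item[(c)] If every $L_t$ is convex, then $\gamma\le97\,d^3\gamma_S$.
\end{enumerate}
\end{proposition}

\begin{proof}
We verify \eqref{eq:flow} with $n=d$. Fix $0<t\le s$ and write $A=L_s$ and $B=L_t$. If $|A|=0$, then $Q(s,t)=0$, so assume $|A|>0$. Both sets satisfy \eqref{eq:volume}, with $D=2d$ in cases (a) and (b) and $D=d(d+1)$ in case (c). Set
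\[
z=(|B|/|A|)^{1/(d+1)},\qquad R=\max\{1,z/4\},\qquad\theta=1/(D+1).
\]
Apply Lemma~\ref{lem:linear} to $\nu_Y$ and take expectations. The average of $\nu_Y$ has density $\pi$, and $\pi\le t$ outside $B$. Since $A\subseteq B$,
\begin{equation}
\label{eq:twoterms}
Q(s,t)\le(D+1)\,t\,\bigl(|A^{[R]}\setminus A|+|B^{[R']}\setminus B|\bigr).
\end{equation}
The first volume is zero if $R=1$. Otherwise it is at most $(4R)^d|A|=z^d|A|=|B|/z$. For the second, note that $u\mapsto(1-\theta u)^{-D}-1$ is convex on $[0,1]$ and vanishes at zero. Hence
\[
\frac{|B^{[R']}\setminus B|}{|B|}\le(1-\theta/R)^{-D}-1\le\frac{(1+1/D)^D-1}{R}\le\frac{4(e-1)}{z}.
\]
Since $1+4(e-1)<8$, inequality \eqref{eq:twoterms} yields
\[
Q(s,t)\le8(D+1)\,t\,|B|/z=8(D+1)\,t\,V(t)^{d/(d+1)}V(s)^{1/(d+1)} .
\]
By Lemma~\ref{lem:compare}, $\gamma\le\{32d(D+1)+1\}\gamma_S$. The constant is at most $97d^2$ when $D=2d$, and at most $97d^3$ when $D=d(d+1)$.
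\end{proof}

When the level sets are convex, the slice sampler is itself a log-concave augmentation. We therefore get a characterization.

\begin{corollary}
\label{cor:iff}
If $\pi$ has convex level sets, the following are equivalent:
\begin{enumerate}
\item[(a)] $M(\pi)<\infty$.
\item[(b)] The DGS and RGS versions of the slice sampler are geometrically ergodic.
\item[(c)] Some log-concave augmentation of $\pi$ has a geometrically ergodic DGS.
\item[(d)] Some log-concave augmentation of $\pi$ has a geometrically ergodic RGS.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:slice}(b) shows that (a) implies (b), and (b) implies (c) and (d). Either of (c) and (d) gives $\gamma>0$. Then $\gamma_S>0$ by Proposition~\ref{prop:main}, and $M\le2/\gamma_S<\infty$.
\end{proof}

The one-dimensional case gives a necessary condition in every dimension, with no assumption on the shape of $\pi$.

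\begin{corollary}
\label{cor:projection}
Let $\pi$ be any density on $\R^d$, and for $u\ne0$ let $\pi_u$ be the density of $u^{\mathsf T}X$. Every log-concave augmentation of $\pi$ has $\gamma\le194/M(\pi_u)$. In particular, if $M(\pi_u)=\infty$ for some $u$, all of them are subgeometric under both scans.
\end{corollary}

\begin{proof}
The pair $(u^{\mathsf T}X,Y)$ is a log-concave augmentation of $\pi_u$, and its gap is at least $\gamma$ by \eqref{eq:gap}. Apply Proposition~\ref{prop:main}(a) and Lemma~\ref{lem:slice}(b).
\end{proof}

\begin{example}
Consider a Bayesian model with a bounded, positive, continuous likelihood and independent proper prior densities for $X_1,\dots,X_d$. Give $X_1$ the shrinkage prior $X_1\mid\sigma\sim\mathrm{N}(0,\sigma^2)$, where $\log\sigma$ is standard Cauchy. For small $\varepsilon$, the prior and posterior probabilities of $\{|X_1|\le\varepsilon\}$ are at least a constant multiple of $1/\log(1/\varepsilon)$. By Lemma~\ref{lem:slice}(c), the posterior density of $X_1$ has $M=\infty$. So no choice of latent variables that makes $X$ conditionally normal gives a geometrically ergodic two-variable Gibbs sampler.
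\end{example}

\section{Two Extremal Examples}
\label{sec:examples}

We now show that the power of $d$ in Proposition~\ref{prop:main}(b) cannot be lowered, and that Proposition~\ref{prop:main}(a) does not extend to $d\ge2$.

\subsection{The dependence on dimension}

We use a familiar coupling bound; compare \citet[Proposition~30]{Ollivier}. Let $P$ be reversible on a separable metric space, and suppose that two independent stationary draws are at finite expected distance. If one step from any two points can be coupled so that the expected distance shrinks by a factor $\rho$, then $\|P\|\le\rho$. Indeed, $\langle f,P^nf\rangle=O(\rho^n)$ for every bounded Lipschitz $f$ with mean zero. The spectral measure of such an $f$ is therefore carried by $[-\rho,\rho]$, and these functions are dense among the mean zero functions.

For $a,b>0$ define
\[
\rho(a,b)=\frac{\Gamma(a+b/2)^2}{\Gamma(a)\Gamma(a+b)} .
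\]
Gamma distributions are parametrized by shape and rate.

\begin{lemma}
\label{lem:gamma}
Let $\tau\sim\mathrm{Gamma}(b,1)$ and $W\mid\tau\sim\mathrm{Gamma}(a,\tau)$. For $r>0$, $EW^r$ is finite exactly when $r<b$. The $W$-chain moves from $w$ to $(1+w)\xi$, where the law of $\xi>0$ does not depend on $w$ and $E\xi^{b/2}=\rho(a,b)$. If $b\le2$, then $\|P_W\|\le\rho(a,b)$.
\end{lemma}

\begin{proof}
The density of $W$ is proportional to $w^{a-1}(1+w)^{-a-b}$, and $\tau\mid W=w$ is $\mathrm{Gamma}(a+b,1+w)$. So $\xi$ is the ratio of independent $\mathrm{Gamma}(a,1)$ and $\mathrm{Gamma}(a+b,1)$ variables, which gives the stated moment. If $b\le2$, then $|w-w'|^{b/2}$ is a metric. Using the same $\xi$ for two copies contracts it in mean by $\rho(a,b)$.
\end{proof}

The next construction is suggested by the polar slice sampler of \citet{RR02}, whose advantage for heavy-tailed targets was studied by \citet{Schar}. Its conditionals are normal distributions on planes, and are singular when $d\ge3$.

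\begin{proposition}
\label{prop:sharp}
For $d\ge2$, let $\pi(x)\propto\|x\|^{2-d}(1+\|x\|^2)^{-3/2}$, a density whose level sets are balls. Then $\gamma_S\le(2d+1)^{-2}$, while $\pi$ has a log-concave augmentation with $\gamma\ge0.07$. In particular $\gamma\ge d^2\gamma_S/4$.
\end{proposition}

\begin{proof}
Let $Y=(F,\tau)$, where $F$ is a uniformly distributed two-dimensional subspace of $\R^d$ and $\tau\sim\mathrm{Gamma}(1/2,1)$ is independent of $F$. Given $Y$, let $X$ be centered normal on $F$ with variance $1/(2\tau)$ in each direction. Put $W=\|X\|^2$ and $U=X/\|X\|$. Then $(W,\tau)$ is as in Lemma~\ref{lem:gamma} with $a=1$ and $b=1/2$. Thus $\|X\|$ has density $r(1+r^2)^{-3/2}$, and by rotation invariance $X$ has density $\pi$.

The pairs $(W,\tau)$ and $(U,F)$ are independent. Hence $P_X=P_W\otimes P_U$ and $\|P_X\|=\max\{\|P_W\|,\|P_U\|\}$. Lemma~\ref{lem:gamma} gives
\[
\|P_W\|\le\Gamma(5/4)^2/\Gamma(3/2)<0.93 .
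\]
If $d=2$, then $\|P_U\|=0$. If $d\ge3$, the $U$-chain moves from $u$ to $U'=u\cos\Theta+Z\sin\Theta$, where $\Theta$ is a uniform angle and $Z$ is an independent uniform unit vector orthogonal to $u$. Given a second starting point $\tilde u$, let $H$ be a plane through the origin containing $u$ and $\tilde u$. Let $O$ be the rotation of $H$ which takes $u$ to $\tilde u$ and fixes $H^\perp$. Then $OU'$ is a step from $\tilde u$. Writing $U'_H$ for the projection of $U'$ on $H$, we have
\[
\|U'-OU'\|=\|u-\tilde u\|\,\|U'_H\|,\qquad E\|U'_H\|^2=\frac12+\frac1{2(d-1)}\le\frac34 .
\]
So $\|P_U\|\le\sqrt3/2<0.93$, and $\gamma\ge0.07$.

For the slice sampler take $g(t)=t^{-\beta}$ with $0<\beta<1/(2d+2)$. Direct integration over $(0,\pi(X))$ gives
\[
\Var(g(T)\mid X)=\frac{\beta^2}{(1-\beta)^2}\,E[g(T)^2\mid X].
\]
As $t\to0$, $V(t)$ is asymptotic to a constant multiple of $t^{-d/(d+1)}$. Therefore $Eg(T)^2$ is finite and tends to infinity as $\beta\uparrow1/(2d+2)$, while $Eg(T)$ stays bounded. It follows that $E[\Var(g(T)\mid X)]/\Var g(T)\to(2d+1)^{-2}$.
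\end{proof}

\subsection{The need for convexity}

Convexity entered the proof of Proposition~\ref{prop:main} only through Lemma~\ref{lem:volume}. In the plane that lemma fails for general sets, because thin tubes can be disjoint in one region and overlap heavily in a neighboring one \citep{Besicovitch}. We turn this phenomenon into a Gibbs sampler, using a version of the family of lines in \citet{Keich}. For $n\ge1$ and $\omega\in\{0,1\}^n$ let
\[
\ell_\omega(u)=\sum_{i=1}^n\omega_i2^{-i}(u-i/n).
\]
For $n=0$ there is a single empty string $\omega$, and $\ell_\omega=0$.

\begin{lemma}
\label{lem:lines}
Let $n\ge1$. For $u\ge2$, any two of the $2^n$ numbers $\ell_\omega(u)$ differ by at least $2^{-n}$. The set
\[
B_n=\{(u,v):\ 0\le u<1,\ |v-\ell_\omega(u)|\le2^{-n}\text{ for some }\omega\in\{0,1\}^n\}
\]
has area at most $4/n$.
\end{lemma}

\begin{proof}
Let $u\ge2$, and suppose $\omega$ and $\omega'$ first differ at index $i$. Then
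\[
|\ell_\omega(u)-\ell_{\omega'}(u)|\ge(u-i/n)\Bigl(2^{-i}-\sum_{j=i+1}^n2^{-j}\Bigr)\ge2^{-n}.
\]
Now let $0\le u<1$ and $k=\lfloor nu\rfloor$. The terms of $\ell_\omega(u)$ with $i>k$ are nonpositive, and their total size is at most $\sum_{j\ge1}2^{-k-j}j/n=2^{1-k}/n$. Thus the section of $B_n$ at $u$ is covered by $2^k$ intervals of length $2^{1-k}/n+2^{1-n}$. Integrating over $u$ gives
\[
|B_n|\le\frac2n+\frac1n\sum_{k=0}^{n-1}2^{k+1-n}\le\frac4n .\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:kakeya}
For every $d\ge2$ there is a density on $\R^d$ with $\gamma_S=0$ which has an augmentation with the following properties. The latent variable is discrete, every $\nu_y$ is a nonsingular normal distribution, and both the DGS and the RGS are uniformly ergodic.
\end{proposition}

\begin{proof}
Put $n_0=0$ and $n_j=2^{j^2}$ for $j\ge1$. Let $Y=(J,\omega)$, where $\Pr(J=j)=2^{-j-1}$ for $j\ge0$ and, given $J$, the string $\omega$ is uniform on $\{0,1\}^{n_J}$. The event $J=0$ corresponds to a single value $y_0$ of $Y$. Let $Z_1,\dots,Z_d$ be independent standard normal variables, independent of $Y$, and set
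\[
X=\bigl(Z_1,\ \ell_\omega(Z_1)+2^{-n_J}Z_2,\ Z_3,\dots,Z_d\bigr).
\]
Let $\pi$ be the density of $X$.

For $j\ge1$ let $A_j=B_{n_j}\times[0,1]^{d-2}$. If $J=j$, $0\le Z_1<1$, $|Z_2|\le1$ and $Z_3,\dots,Z_d\in[0,1]$, then $X\in A_j$. So $\Pr(X\in A_j)\ge c\,2^{-j}$, where $c>0$ does not depend on $j$. But $|A_j|\le4\cdot2^{-j^2}$ by Lemma~\ref{lem:lines}. Parts (c) and (b) of Lemma~\ref{lem:slice} now give $M=\infty$ and $\gamma_S=0$.

We turn to the Gibbs sampler. The coordinates $X_3,\dots,X_d$ are independent of $(X_1,X_2,Y)$ and can be ignored. Let $\phi$ be the standard normal density. Given $J=j$, and with $n=n_j$, the density of $(X_1,X_2)$ at $(u,v)$ is
\[
\phi(u)\sum_{\omega\in\{0,1\}^n}\phi\bigl(2^n\{v-\ell_\omega(u)\}\bigr).
\]
For $u\ge2$ the arguments in this sum are at least one apart, by Lemma~\ref{lem:lines}. Comparison with an integral bounds the sum by $1+2\phi(0)<2$. Hence the marginal density of $(X_1,X_2)$ is at most $2\phi(u)$ when $u\ge2$. On the rectangle $S=[2,3]\times[-4,4]$, Bayes' rule gives
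\[
\Pr(Y=y_0\mid X_1=u,X_2=v)\ge\frac{\phi(u)\phi(v)/2}{2\phi(u)}\ge\frac{\phi(4)}4 .
\]
Since $|\ell_\omega|\le3$ on $[2,3]$, we have $(X_1,X_2)\in S$ whenever $2\le Z_1\le3$ and $|Z_2|\le1$. So from any state, one DGS iteration ends with $Y=y_0$ with probability at least
\[
\delta=\tfrac14\phi(4)\Pr(2\le Z_1\le3)\Pr(|Z_2|\le1)>0 .
\]
The next state depends only on $Y$. Thus the two-step DGS kernel dominates $\delta$ times a fixed probability measure, which is Doeblin's condition. The four-step RGS kernel dominates $p^2(1-p)^2$ times the two-step DGS kernel, so the RGS satisfies Doeblin's condition too.
\end{proof}

\section{An Optimal Bound for Normal Conditionals}
\label{sec:normal}

For normal conditionals, a single missing moment of $\pi$ bounds the convergence rate from below, and the best constant can be found exactly. For $\alpha>0$ put
\[
\rho_\alpha=\rho(1/2,\alpha/2)=\frac{\Gamma(1/2+\alpha/4)^2}{\Gamma(1/2)\,\Gamma(1/2+\alpha/2)} .
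\]
For instance, $\rho_1\approx0.847$, $\rho_2\approx0.637$ and $\rho_4=1/3$.

\begin{proposition}
\label{prop:normal}
Suppose $E\|X\|^\alpha=\infty$ and every $\nu_y$ is normal, with arbitrary mean and covariance. Then $1-\gamma\ge\rho_\alpha$. If $\alpha\le4$, equality holds for the usual normal--gamma augmentation of Student's $t$ distribution with $\alpha$ degrees of freedom. For no $\alpha>0$ can $\rho_\alpha$ be replaced by a larger constant.
\end{proposition}

\begin{proof}
Put $\beta=\alpha/4$. We first show that if $W$ is the square of a normal variable, then
\begin{equation}
\label{eq:reverse}
(EW^\beta)^2\ge\rho_\alpha\,EW^{2\beta}.
\end{equation}
We use the sign change method of \citet{KN}. The claim is trivial for constant $W$, and equality holds for multiples of a $\chi^2_1$ variable. By scaling, it remains to treat the square of a $\mathrm{N}(m,1)$ variable with $m>0$. Its density is $q(w)\propto w^{-1/2}e^{-w/2}\cosh(m\sqrt w)$. Let $q_0$ be the density of the multiple of $\chi_1^2$ with the same moment of order $\beta$. The function $\log\cosh(m\sqrt w)$ is concave, so $\log(q/q_0)$ is concave and $\{q\ge q_0\}$ is an interval. Its endpoints satisfy $0<w_1<w_2<\infty$, since otherwise the two distinct laws would be stochastically ordered and could not share that moment. Therefore
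\[
\int_0^\infty w^{2\beta}(q-q_0)\,dw=\int_0^\infty(w^\beta-w_1^\beta)(w^\beta-w_2^\beta)(q-q_0)\,dw\le0,
\]
which proves \eqref{eq:reverse}.

Next, for a nonnegative variable $Z$ which is not almost surely zero, the ratio $\{E(Z\wedge k)\}^2/E[(Z\wedge k)^2]$ is nonincreasing in $k>0$. Indeed, its logarithmic derivative is almost everywhere
\[
2\Pr(Z>k)\Bigl\{\frac1{E(Z\wedge k)}-\frac{k}{E[(Z\wedge k)^2]}\Bigr\}\le0 .
\]
Choose a coordinate with $E|X_i|^\alpha=\infty$ and let $f_k=|X_i|^{\alpha/2}\wedge k$. By \eqref{eq:reverse} and this monotonicity, $(E[f_k\mid Y])^2\ge\rho_\alpha E[f_k^2\mid Y]$. Hence
\[
\gamma\Var f_k\le E[\Var(f_k\mid Y)]\le(1-\rho_\alpha)Ef_k^2 .
\]
For each $c>0$ we have $Ef_k\le c+\{Ef_k^2\,\Pr(|X_i|^{\alpha/2}>c)\}^{1/2}$. Since $Ef_k^2\to\infty$, it follows that $\Var f_k/Ef_k^2\to1$. Thus $\gamma\le1-\rho_\alpha$.

For sharpness, let $X\mid\tau\sim\mathrm{N}(0,1/(2\tau))$ and $W=X^2$. The law of $\tau$ given $X$ depends only on $W$, so $(X,\tau)$ and $(W,\tau)$ have the same gap. If $\tau\sim\mathrm{Gamma}(\alpha/2,1)$, then $\sqrt\alpha\,X$ is Student's $t$ with $\alpha$ degrees of freedom. Lemma~\ref{lem:gamma} gives equality when $\alpha\le4$. For any $\alpha$, let $P_0$ denote this $W$-kernel.

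Now let $\tau$ be $\mathrm{Gamma}(\alpha/2,1)$ with probability $\varepsilon$, and equal to $1$ otherwise. Then $E|X|^\alpha$ is still infinite. The $W$-kernel is
\[
P(w,\cdot)=\theta(w)P_0(w,\cdot)+\{1-\theta(w)\}\mu(\cdot),
\]
where $\mu$ is the $\mathrm{Gamma}(1/2,1)$ law and $\theta(w)=\Pr(\tau\ne1\mid W=w)$. The ratio of the two component densities of $W$ is a constant times $e^w(1+w)^{-(1+\alpha)/2}$. So $\theta\to0$ uniformly on bounded sets as $\varepsilon\to0$.

Let $U(w)=(1+w)^\beta$. By Lemma~\ref{lem:gamma}, the ratio $P_0U(w)/U(w)=E[\{\xi+1/(1+w)\}^\beta]$ is bounded and tends to $\rho_\alpha$ as $w\to\infty$. Given $\lambda\in(\rho_\alpha,1)$, we therefore have $\theta P_0U\le\lambda U$ for small $\varepsilon$. The kernel $\theta P_0$ is symmetric with respect to the law of $W$, so its norm on all of $L^2$ is at most $\lambda$ by the Schur test. For bounded $f$, put $h=f-\int f\,d\mu$. Then $Ph=\theta P_0h$, and
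\[
E[\Var(f(W)\mid\tau)]=\langle h,h-Ph\rangle\ge(1-\lambda)Eh(W)^2\ge(1-\lambda)\Var f(W).
\]
Thus $1-\gamma\le\lambda$, and $\lambda$ can be taken arbitrarily close to $\rho_\alpha$.
\end{proof}

\section{Discrete Targets}
\label{sec:discrete}

Finally, let $\pi$ be a positive mass function on $\N=\{1,2,\dots\}$, labeled so that $\pi(1)\ge\pi(2)\ge\cdots$. Call an augmentation \emph{$(k,l)$-sparse} if $Y$ is discrete, each conditional of $X$ is supported on at most $k$ points, and each conditional of $Y$ is supported on at most $l$ points. The family of \citet{TJH} is $(2,2)$-sparse. We show that one more support point enlarges the class of targets that can be sampled at a geometric rate, and that no fixed number of further points enlarges it again. Lemmas~\ref{lem:slice} and~\ref{lem:compare} hold for counting measure with the same proofs.

\begin{proposition}
\label{prop:discrete}
For $\pi$ as above, the following are equivalent, under either scan:
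\begin{enumerate}
\item[(a)] $\displaystyle C:=\sup_{i\ge1}\frac{\sum_{x\ge i}\pi(x)}{i\,\pi(i)}<\infty$.
\item[(b)] Some $(2,3)$-sparse augmentation of $\pi$ is geometrically ergodic.
\item[(c)] For some finite $k$ and $l$, some $(k,l)$-sparse augmentation of $\pi$ is geometrically ergodic.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (b) implies (c).

\smallskip\noindent\underline{(c) $\Rightarrow$ (a)}: From $L_s$ the $X$-chain can reach at most $klV(s)$ states in one step. Those outside $L_t$ have mass at most $t$ each. So for $t\le s$,
\[
Q(s,t)\le kl\,tV(s)\le kl\,t\sqrt{V(t)V(s)} .
\]
Lemma~\ref{lem:compare} gives $\gamma\le(4kl+1)\gamma_S$, and hence $M<\infty$. (A bound of this type also follows from the Metropolis comparisons cited in Section~\ref{sec:intro}.) Take $t=\pi(i)$, with $i$ so large that $V(t)>0$ and $G(t)\le1/2$. Since $V(t)<i$,
\[
\sum_{x\ge i}\pi(x)\le G(t)\le MtV(t)\le Mi\,\pi(i).
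\]

\smallskip\noindent\underline{(a) $\Rightarrow$ (b)}: Regard $\N$ as a binary tree in which $y\ge2$ has parent $y^-=\lfloor y/2\rfloor$. Define a joint mass function by
\begin{align*}
\Pr(X=y^-,\,Y=y)&=\pi(y)/3, && y\ge2,\\
\Pr(X=x,\,Y=x)&=\pi(x)-\{\pi(2x)+\pi(2x+1)\}/3, && x\ge1 .
\end{align*}
The second quantity is at least $\pi(x)/3$. This is a $(2,3)$-sparse augmentation of $\pi$, its DGS is irreducible and aperiodic, and
\[
E[\Var(f(X)\mid Y)]\ge\frac{\Delta}{6},\qquad\text{where }\Delta=\sum_{y\ge2}\pi(y)\{f(y)-f(y^-)\}^2 .
\]
For $j\ge1$, the descendants of $y$ in generation $j$ have total mass at most
\[
2^j\pi(2^jy)\le\frac2y\sum_{2^{j-1}y<x\le2^jy}\pi(x).
\]
So the subtree rooted at $y$ has mass at most $(1+2C)\pi(y)$. Let $f$ be bounded, and subtract a constant so that $f(1)=0$. Telescoping $f^2$ along paths to the root and using Cauchy--Schwarz gives
\[
Ef(X)^2\le(1+2C)\sum_{y\ge2}\pi(y)\,|f(y)^2-f(y^-)^2|\le(1+2C)\{6\Delta\,Ef(X)^2\}^{1/2}.
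\]
Here we used $\sum_{y\ge2}\pi(y)\{f(y)+f(y^-)\}^2\le6Ef(X)^2$, which holds because each vertex has two children, neither heavier than itself. Hence $\Var f(X)\le6(1+2C)^2\Delta$, and $\gamma\ge\{6(1+2C)\}^{-2}>0$.
\end{proof}

\begin{example}
Suppose $\pi(x)$ lies between two positive constant multiples of $x^{-s}$, where $s>1$. This includes the $X$-marginal of the subgeometric sampler in Example~1 of \citet{TJH}. No $(2,2)$-sparse augmentation of $\pi$ is geometrically ergodic. Indeed, its $X$-chain moves on a graph of maximum degree two, so it reaches at most $2n+1$ states in $n$ steps. Its distance from $\pi$ is therefore at least $\sum_{x>2n+1}\pi(x)$, which is of order $n^{1-s}$. On the other hand, condition (a) of Proposition~\ref{prop:discrete} holds. Thus allowing a third point in the conditional of $Y$ yields a geometrically ergodic sampler for the same marginal.
\end{example}

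\begin{example}
Let $\pi(x)\propto1/\{x\log^2(x+1)\}$. The ratio in condition (a) grows like $\log i$. Hence every $(k,l)$-sparse augmentation of $\pi$, for every $k$ and $l$, is subgeometric under both scans.
\end{example}

\end{document}
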